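# The Bethe Phase Transition: Why does the Uniform Point Stop Being a Minimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a $d$-regular binary pairwise model with no singleton potentials, the uniform marginals cease to minimize the Bethe free energy once the coupling exceeds $2\log\frac{d}{d-2}$. Weller, Tang, Sontag and Jebara (2014) proved this, with an exact formula for the curvature, from general expressions for the Hessian. We give a short self-contained proof of the full statement. Conditioning on whether the two ends of an edge agree reduces the problem to the binary entropy function, and the curvature then follows by comparing two pairwise marginals. No entry of the Hessian is computed. The same argument covers irregular graphs, unequal weights and tighter polytopes.

## 1 INTRODUCTION

The Bethe free energy is the variational objective behind loopy belief propagation (Yedidia et al., 2001). One of its best known failures occurs in models that are invariant under flipping all variables. Every true singleton marginal is then $\frac12$, yet with strong attractive coupling the approximation favors one of the two values. The central analytic result of Weller et al. (2014), their Lemma 6, quantifies this transition on regular graphs. It gives the curvature of the Bethe free energy at the uniform point in the all-ones direction, and the coupling at which this curvature changes sign.

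The threshold itself goes back to Bethe (1935) and can be found by linearizing a recursion on a tree (Baxter, 1982). The statement about the free energy has been reached by calculating a Hessian. Weller et al. (2014) combine the solution of a quadratic equation for the optimal pairwise marginals (Welling and Teh, 2001), a gradient formula, and the second derivatives of Weller and Jebara (2013). The shortest earlier route we know is that of Mooij and Kappen (2004, 2005), also followed by Saade et al. (2014). They differentiate twice in the node means and edge correlations, evaluate the node, edge and mixed blocks of the Hessian, and reduce to the node block. Heinemann and Globerson (2011) obtain the threshold from the Hessian entries, a family of test vectors and a discriminant. Other treatments use graph zeta functions (Watanabe and Fukumizu, 2009) or a decomposition of the Hessian over edges (Leisenberger et al., 2024).

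We consider three questions:

- Can the exact curvature be found without forming a Hessian or solving for the pairwise marginals away from the uniform point?
- What accounts for the value of the threshold?
- Does the transition survive if the pseudo-marginals must come from a true distribution?

One observation answers all three. Suppose both ends of an edge have marginal $\frac12+t$, and they agree with probability $b$. The two disagreeing outcomes are equally likely, so the agreeing outcomes carry the whole bias, magnified to $t/b$. A bias $t$ costs about $2t^2$ in entropy, so the edge pays about $b\cdot 2(t/b)^2=2t^2/b$.

After fixing notation in §2, we make this precise for one edge in §3 and sum over edges in §4, which completes the proof. Extensions appear in §5, including a direct proof of the single-cycle formula of Weller et al. (2014, Lemma 5). They are proved in the Appendix and are not needed for the main result.

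## 2 NOTATION AND PRELIMINARIES

Let $(\mathcal V,\mathcal E)$ be a graph with $n$ nodes, $m$ edges and degrees $d_i$. A *symmetric* Markov random field (MRF) with real edge weights $W_{ij}$ is the distribution

$$p(x)=\frac1Z\exp\Big(\sum_{(i,j)\in\mathcal E}\frac{W_{ij}}2\,\mathbb 1[x_i=x_j]\Big),\qquad x\in\{0,1\}^n .$$

We write $\mathbf 1$ for the all-ones vector, $u=\frac12\mathbf 1$ for the uniform point, and $\sigma(y)=1/(1+e^{-y})$.

### 2.1 ENTROPY

Let $S$ be Shannon entropy and $h(p)=-p\log p-(1-p)\log(1-p)$. The entropy lost by giving a fair bit the bias $t$ is $D(t)=\log2-h(\frac12+t)$. Since $h$ is maximized at $\frac12$ and $h''(\frac12)=-4$,

$$D(t)\ge0,\qquad D(t)=2t^2+o(t^2)\quad\text{as }t\to0. \tag{1}$$

We also use the grouping rule (Shannon, 1948): if outcomes are divided into groups, the total entropy is the entropy of the group plus the expected entropy within the group.

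### 2.2 BETHE FREE ENERGY

A point of the *local polytope* consists of a vector $q\in[0,1]^n$ and, for each edge, a $2\times2$ probability table $\mu_{ij}$ under which $X_i=1$ and $X_j=1$ have probabilities $q_i$ and $q_j$. The *marginal polytope* consists of those points that come from a distribution on $\{0,1\}^n$. The Bethe free energy is

$$\sum_{(i,j)\in\mathcal E}f_{W_{ij}}(\mu_{ij})+\sum_{i\in\mathcal V}(d_i-1)h(q_i),\qquad f_W(\mu)=-\frac W2\big[\mu(0,0)+\mu(1,1)\big]-S(\mu). \tag{2}$$

Following Weller et al. (2014), let $\mathcal F(q)$ be the minimum of (2) over the tables for given $q$. This is a separate minimization for each edge. Let $H$ be the Hessian of $\mathcal F$ at $u$, and let $Z_B=\exp(-\min_q\mathcal F)$.

The Hessian exists for a standard reason. For $q_i,q_j\in(0,1)$, the feasible tables form a segment along which $f_W$ has positive second derivative, with slope running from $-\infty$ to $+\infty$. The minimizer is therefore interior, and is smooth in $(q_i,q_j)$ by the implicit function theorem.

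## 3 A SINGLE EDGE

Fix any real weight $W$. Let $\varphi(t)$ be the minimum of $f_W$ over tables whose two marginals both equal $\frac12+t$.

**Lemma 1.** *Let $a=\sigma(W/2)$. At $t=0$ the optimal table has both diagonal entries equal to $x_B=a/2$. As $t\to0$,*

$$\varphi(t)=\varphi(0)+\frac{2t^2}{a}+o(t^2).$$

*Proof.* Indexed by their probability of agreement $b$, the feasible tables are

$$\mu^{t,b}=\begin{pmatrix}\frac b2-t&\frac{1-b}2\\[2pt]\frac{1-b}2&\frac b2+t\end{pmatrix},\qquad 2|t|\le b\le1 .$$

Grouping the outcomes by agreement gives $S(\mu^{t,b})=h(b)+(1-b)\log2+b\,h(\frac12+\frac tb)$, where a group of probability zero contributes zero. Hence

$$f_W(\mu^{t,b})=g(b)+b\,D(t/b),\qquad g(b):=-\frac W2b-h(b)-\log2 . \tag{3}$$

Since $g'(b)=\log\frac b{1-b}-\frac W2$, the continuous function $g$ has its unique minimum on $[0,1]$ at $a$. This settles $t=0$, with $\varphi(0)=g(a)$.

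For $0<|t|\le a/2$, let $b_t$ be optimal. Using $g(b_t)\ge g(a)$ on the left, and the feasible choice $b=a$ on the right,

$$b_t\,D(t/b_t)\;\le\;\varphi(t)-\varphi(0)\;\le\;a\,D(t/a). \tag{4}$$

As $D\ge0$, the upper bound also gives $g(b_t)-g(a)\le aD(t/a)\to0$, so $b_t\to a$. By (1), both ends of (4) are then $2t^2/a+o(t^2)$. ∎

Remarks: The coordinate $b$ is a familiar one. It is an affine function of the edge correlation used by Mooij and Kappen (2004), and it is the fraction of monochromatic edges in first moment calculations on random regular graphs (e.g. Gheissari et al., 2025). That $b$ may be held at $a$ corresponds to the vanishing of Mooij and Kappen's mixed block. What shortens the proof is the exact splitting (3). Its first term fixes the agreement probability, and its second is a nonnegative rescaled copy of the function $D$ that also describes a node.

## 4 HOMOGENEOUS GRAPHS

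We can now prove the main result. Weller et al. (2014) state it for vertex- and edge-transitive graphs, but regularity is enough.

**Lemma 2** (main result; Weller et al., 2014, Lemma 6). *Take a symmetric MRF on a $d$-regular graph with $n$ nodes and all weights equal to $W$, and let $x_B=\frac12\sigma(W/2)$. Then $u$ is a stationary point of $\mathcal F$, and*

$$\mathbf 1^TH\mathbf 1=\frac{n\,[\,d-4x_B(d-1)\,]}{x_B}. \tag{5}$$

*For $d\le2$ this is positive. For $d\ge3$,*

$$\mathbf 1^TH\mathbf 1<0\iff x_B>\frac14\,\frac d{d-1}\iff W>2\log\frac d{d-2},$$

*and in that case $u$ is not a local minimum.*

*Proof.* Flipping all variables shows that $\mathcal F(u+v)=\mathcal F(u-v)$, so $u$ is stationary.

Now move from $u$ to $u+t\mathbf 1$. By Lemma 1, each of the $nd/2$ edge terms rises by $t^2/x_B+o(t^2)$. Each of the $n$ node terms falls by $(d-1)D(t)=2(d-1)t^2+o(t^2)$. Thus

$$\mathcal F(u+t\mathbf 1)-\mathcal F(u)=\frac{t^2}{2}\;n\Big[\frac d{x_B}-4(d-1)\Big]+o(t^2), \tag{6}$$

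which gives (5) and the first equivalence. Since $1/x_B=2+2e^{-W/2}$, the bracket equals $2[de^{-W/2}-(d-2)]$. This gives the second equivalence and the case $d\le2$. When the bracket is negative, (6) is negative for all small $t\ne0$. ∎

Remarks: (i) The threshold is a balance of entropy. In units of $D(t)$, and to leading order, the edges pay $m/a$ and the nodes recover $2m-n$. The uniform point loses when $a>m/(2m-n)$. (ii) Weller et al. (2014) explain the effect informally for large $W$ by treating each table as diagonal. That is the case $b=1$ of (3), which extends their picture to every $W$. (iii) To show only that $u$ is not a minimum, the upper bound in (4) suffices: keep the disagreeing outcomes fixed and move mass from $00$ to $11$. Loh and Wibisono (2014) similarly use slices of the domain to disprove concavity of Bethe-type entropies.

Weller et al. (2014) also remark, and observe in experiments, that a tighter polytope does not remove the effect. The tables $\mu^{t,a}$ yield a proof.

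**Lemma 3.** *In the setting of Lemma 2, let $W>0$. Then (6) still holds if the minimization defining $\mathcal F$ is restricted to any polytope lying between the marginal and local polytopes.*

*Proof.* Here $a>\frac12$. For $|t|\le a-\frac12$, draw independent fair bits with probability $2(1-a)$, all ones with probability $a-\frac12+t$, and all zeros with probability $a-\frac12-t$. Every edge has marginal $\mu^{t,a}$ under this distribution. So the value at $t=0$ and the upper bound from (4) are unchanged. The lower bound persists because restricting a minimization cannot lower its value. ∎

## 5 NONHOMOGENEOUS MODELS

Lemma 1 concerns a single edge, so it can be summed over any graph with any weights. Using $1/a=1+e^{-W/2}$, this gives

$$\mathbf 1^TH\mathbf 1=4\Big[\sum_{(i,j)\in\mathcal E}e^{-W_{ij}/2}-(m-n)\Big].$$

If the two ends of an edge have different biases, the disagreeing outcomes carry the difference. The same argument then recovers the whole matrix of Mooij and Kappen (2004), in the following form.

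**Lemma 4.** *For any symmetric MRF and any $v\in\mathbb R^n$,*

$$v^THv=\sum_{(i,j)\in\mathcal E}\Big[e^{-W_{ij}/2}(v_i+v_j)^2+e^{W_{ij}/2}(v_i-v_j)^2\Big]-2\sum_{i\in\mathcal V}(d_i-2)v_i^2 .$$

Remarks: (i) In the setting of Lemma 2, bounding both exponentials below by $e^{-|W|/2}$ gives $v^THv\ge2[de^{-|W|/2}-(d-2)]\,\|v\|^2$. For $d\ge3$, $u$ is therefore a strict local minimum whenever $|W|<2\log\frac d{d-2}$, so the threshold is sharp. (ii) Every diagonal entry of $H$ is at least $4$, so above the threshold $u$ is a saddle point.

The agreement variable also gives the error of $Z_B$ on one cycle. Weller et al. (2014) derive it from the loop series of Chertkov and Chernyak (2006), which our proof does not need.

**Lemma 5** (Weller et al., 2014, Lemma 5). *If the graph of a symmetric MRF has exactly one cycle $C$, then*

$$\frac Z{Z_B}=1+\prod_{(i,j)\in C}\tanh\frac{W_{ij}}4 .$$

## 6 CONCLUSIONS

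The transition at the uniform point, together with its exact curvature, follows from the grouping rule and the expansion of binary entropy at $\frac12$. An edge must place a common bias entirely on its agreeing outcomes. Stronger coupling gives those outcomes more mass and makes the bias cheaper, until the node terms outweigh the edge terms. On regular graphs with equal weights, the resulting descent can be made through true distributions, so it is caused by the entropy approximation alone.

## APPENDIX: PROOFS FOR §5

Write $g_{ij}$ and $a_{ij}$ for the quantities $g$ and $a$ of §3 with $W=W_{ij}$.

*Proof of Lemma 4.* At $q=u+tv$, fix an edge and put $s=t(v_i+v_j)/2$ and $r=t(v_i-v_j)/2$. The feasible tables are

$$\begin{pmatrix}\frac b2-s&\frac{1-b}2-r\\[2pt]\frac{1-b}2+r&\frac b2+s\end{pmatrix},\qquad 2|s|\le b\le1-2|r| .$$

By the grouping rule, the edge term is $g_{ij}(b)+R_t(b)$, where

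$$R_t(b)=b\,D\Big(\frac sb\Big)+(1-b)\,D\Big(\frac r{1-b}\Big)\ge0 .$$

For small $t$, the choice $b=a_{ij}$ is feasible. If $b_t$ is optimal, then as in (4) the minimum exceeds $g_{ij}(a_{ij})$ by an amount between $R_t(b_t)$ and $R_t(a_{ij})$. Also $g_{ij}(b_t)-g_{ij}(a_{ij})\le R_t(a_{ij})\to0$, so $b_t\to a_{ij}$. By (1), the excess is $2s^2/a_{ij}+2r^2/(1-a_{ij})+o(t^2)$. Summing over edges and nodes,

$$v^THv=\sum_{(i,j)\in\mathcal E}\Big[\frac{(v_i+v_j)^2}{a_{ij}}+\frac{(v_i-v_j)^2}{1-a_{ij}}\Big]-4\sum_{i\in\mathcal V}(d_i-1)v_i^2 .$$

Finally, substitute $1/a_{ij}=1+e^{-W_{ij}/2}$ and $1/(1-a_{ij})=1+e^{W_{ij}/2}$, and use $\sum_{\mathcal E}[(v_i+v_j)^2+(v_i-v_j)^2]=2\sum_i d_iv_i^2$. ∎

*Proof of Lemma 5.* We first show that $u$ is a global minimum, using the counting that underlies convexity on one cycle (Pakzad and Anantharam, 2002). Orient $C$ cyclically, and orient the other edges of its component away from $C$. Orient every other component away from a root. Each node $i$ then has at most one incoming edge, hence at least $d_i-1$ outgoing edges.

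Take any point of the local polytope, and put $D_i=D(q_i-\frac12)\ge0$. On an edge $i\to j$ with agreement probability $b$, the pair $(X_i,X_j)$ is determined by $X_i$ and by whether the two agree. So $S(\mu_{ij})\le h(q_i)+h(b)$, and

$$f_{W_{ij}}(\mu_{ij})\ge g_{ij}(b)+D_i\ge g_{ij}(a_{ij})+D_i .$$

Relative to their values in $\mathcal F(u)$, the outgoing edges of $i$ thus gain at least $(d_i-1)D_i$ in total, while the node term loses exactly $(d_i-1)D_i$. Hence $u$ is optimal. Since $g_{ij}(a_{ij})=-\log(1+e^{W_{ij}/2})-\log2$ and the node terms at $u$ sum to $(2m-n)\log 2$,

$$Z_B=e^{-\mathcal F(u)}=2^{\,n-m}\prod_{(i,j)\in\mathcal E}\big(1+e^{W_{ij}/2}\big).$$

For $Z$ we use the expansion of van der Waerden (1941). With $y_i=2x_i-1$, the factor on edge $(i,j)$ equals $\frac12(1+e^{W_{ij}/2})(1+y_iy_j\tanh\frac{W_{ij}}4)$. Therefore

$$\frac Z{Z_B}=2^{-n}\sum_{y\in\{\pm1\}^n}\ \prod_{(i,j)\in\mathcal E}\Big(1+y_iy_j\tanh\frac{W_{ij}}4\Big).$$

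On expanding the product, a set of edges survives the average only if it has even degree at every node. The only such sets are $\emptyset$ and $C$, which gives the formula. ∎
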